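\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{Batch recentering isolates a single sample at initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Batch normalization recenters and rescales every neuron of a neural
network. Nachum, Bondaschi, Gastpar and Khina (2024) [Batch normalization
decomposed, arXiv:2412.02843] observe that a deep random ReLU network with
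recentering turns a batch into one cluster and one distant, orthogonal
point. They prove this for a simplified model with one-dimensional inputs
and deterministic weights, and leave the convergence for Gaussian weights
open. We prove it for wide Gaussian networks and large random batches, both
in fixed and in high dimension. We also identify the limit, which corrects
the observation in one respect: at infinite width the cluster does not
collapse to a point. For a batch of size $M$, it becomes a regular simplex
of angular size $3\pi/M+O(M^{-2})$.\\
\textbf{Keywords:} neural network, batch normalization, initialization,
recentering
\end{abstract}

\section{Introduction}

The training of a neural network starts from random weights, and hence from
the representation that these weights give to the data. Batch normalization
(BN), see \cite{IS}, changes this representation. It subtracts from each
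neuron its mean over the batch (\emph{recentering}) and divides by the
standard deviation (\emph{rescaling}).

Several authors study what these operations do in a deep random network.
Under a non-degeneracy assumption, rescaling makes the samples nearly
orthogonal in linear networks, see \cite{DJB}. For full BN at infinite width,
\cite{Yang} compute a permutation symmetric fixed point and its local
stability. They prove global convergence for the identity activation and
discuss symmetry breaking for rapidly growing activations.

Recentering combined with ReLU has a different effect. The authors in
\cite{NBGK} find experimentally that exactly one sample escapes, while all
others form a cluster. They prove a result of this kind for one-dimensional
inputs, with the Gaussian weights replaced by the vectors $\pm e_1,\pm
e_2,\dots$. For Gaussian weights, they give a stability result for batches
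that start in this configuration. Whether the configuration is reached is
left open: the required computation ``appears to be intractable'', see
\cite[Section III]{NBGK}. We are not aware of later progress on this question.

We show that the configuration is reached, and we determine its exact shape.
In related work, Dannemann and Junike \cite{DJ}
write the batch statistics of a single neuron as explicit functions of its
weights, and find that an optimum of the plain network need not be stationary
after BN. We consider a single random ReLU neuron. On a centered batch,
its batch mean is an \emph{even} function of the weights. This determines, up
to a constant factor and for every batch, by how much one layer shortens a
long sample. The convergence proof is built on this estimate.

Section \ref{sec:def} introduces the network and treats a single layer.
Section \ref{sec:main} states the results, which are proved in Sections
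\ref{sec:lead} and \ref{sec:random}.

\section{Random neural networks and recentering}\label{sec:def}

We use the model of \cite[Section III]{NBGK}. Norms, inner products and
angles are denoted by $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and
$\angle(\cdot,\cdot)$, and $\avg$ is the arithmetic mean.

\begin{defn}
Let $z_1^{(0)},\dots,z_M^{(0)}\in\R^p$ be a batch. The \emph{recentered
network of width} $d$ is given by
\[
x_i^{(l)}=z_i^{(l)}-\avg_j z_j^{(l)},\qquad
z_i^{(l+1)}=\max\big(W_{l+1}x_i^{(l)},0\big),\qquad l\ge0,
\]
where the maximum is taken coordinatewise, and the matrices $W_l$ have $d$
rows and independent $N(0,2/d)$ entries.
\end{defn}

Recentering commutes with $W_{l+1}$, so it does not matter which is applied
first. To pass to infinite width, we regard the output of one neuron as a
function of its random weights. Let $H\supset\R^p$ be a separable,
infinite-dimensional Hilbert space. Let $(g(x))_{x\in H}$ be a centered
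Gaussian family with covariance $\langle x,y\rangle$, and identify the
$L^2$-space of the $\sigma$-field it generates isometrically with $H$.

\begin{defn}
The \emph{recentered network of infinite width} is obtained by setting
$z_i^{(l+1)}=\Phi(x_i^{(l)})$, where
\begin{equation}\label{eq:Phi}
\Phi(x)=\sqrt2\max(g(x),0)=\frac{g(x)+|g(x)|}{\sqrt2}.
\end{equation}
\end{defn}

Its Gram matrices are the limits of those at width $d$ as $d\to\infty$. We
work at infinite width unless stated otherwise, and a prime refers to the
next layer. By \cite{CS}, with $\theta=\angle(x,y)$ and
$\psi(\theta)=(\sin\theta-\theta\cos\theta)/\pi$, it holds that
\begin{equation}\label{eq:kernel}
\langle\Phi(x),\Phi(y)\rangle=\langle x,y\rangle+\|x\|\|y\|\psi(\theta)
=\|x\|\|y\|\psi(\pi-\theta).
\end{equation}
Note that $\psi>0$ on $(0,\pi]$ and $\psi(\theta)=\theta^3/(3\pi)+O(\theta^5)$.
It follows that $\|\Phi(x)\|=\|x\|$ and
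\begin{equation}\label{eq:dist}
\tfrac12\|x-y\|^2\le\|\Phi(x)-\Phi(y)\|^2=\|x-y\|^2-2\|x\|\|y\|\psi(\theta).
\end{equation}
The lower bound holds because $g(x)$ is orthogonal to $|g(y)|$ for all $x,y$.
In particular, distances never increase and distinct samples remain distinct.

\begin{lem}\label{lem:layer}
Let $X$ be a square integrable random vector in $H$ with $\E X=0$, e.g., a
uniformly chosen member of a centered batch. Put $a=\E\|X\|$ and
$m=\E\Phi(X)$. For $x\in H$, put $r=\|x\|$ and $r'=\|\Phi(x)-m\|$.
\begin{enumerate}
\item[(i)] $a^2/\pi\le\|m\|^2\le a^2/2$ and
$0\le\langle\Phi(x),m\rangle\le r\|m\|/\sqrt2$.
\item[(ii)] $(r-a/2)^2\le r'^2\le r^2-\frac2\pi ar+\frac12a^2$.
\item[(iii)] If $r\ge2a$, then $r'\le r-a/6$. If $r\le2a$, then $r'\le2a$.
\item[(iv)] If $X$ is repeatedly replaced by $\Phi(X)-\E\Phi(X)$, its mean
norm never exceeds $2a$.
\end{enumerate}
\end{lem}

\begin{proof}
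Since $g$ is linear and $\E X=0$, the odd part of (\ref{eq:Phi}) cancels and
$m=\E_X|g(X)|/\sqrt2$. Hence
$\langle\Phi(x),m\rangle=\langle|g(x)|,m\rangle/\sqrt2\le r\|m\|/\sqrt2$, and
(\ref{eq:kernel}) gives
\begin{equation}\label{eq:even}
\langle\Phi(x),m\rangle=r\,\E\big[\|X\|\,k(\angle(x,X))\big],\qquad
k(\theta)=\psi(\theta)+\tfrac12\cos\theta.
\end{equation}
The derivative of $k$ is $(\theta/\pi-1/2)\sin\theta$. Thus $k$ lies between
$k(\pi/2)=1/\pi$ and $k(0)=k(\pi)=1/2$, and
$ar/\pi\le\langle\Phi(x),m\rangle\le ar/2$. Averaging over $x$ with the law
of $X$ proves (i), and expanding $r'^2$ proves (ii).

For $r\ge2a$, the upper bound in (ii) is at most $r^2-ar/3\le(r-a/6)^2$. This
upper bound is convex in $r$, and it is at most $4a^2$ at $r=0$ and $r=2a$.
This proves (iii). Finally, for an independent copy $\tilde X$ we have
$a\le\E\|X-\tilde X\|\le2a$. The middle term does not increase, which proves
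(iv).
\end{proof}

\section{Main result: recentering isolates a single sample}\label{sec:main}

The following behavior is reported in \cite[Section III]{NBGK}:

``\emph{after enough layers, all of the data points collapse to a single
cluster, and one odd data point deviates far away, in an orthogonal direction
to the cluster.}''

The authors add that the odd point is typically the one with the largest norm.

\begin{rem}
The network is positively homogeneous, so we read this as a statement about
the batch up to scale. Some assumption on the batch is necessary, as noted in
\cite{NBGK}: at infinite width, a regular simplex remains regular.
\end{rem}

The next example shows that the collapse cannot be complete. As in \cite{DJ},
three samples are enough to see this.

\begin{example}\label{exa}
Take $M\ge3$ distinct samples. Let $n=M-1$ and write $x_1=nue$ with
$\|e\|=1$, so that the mean of $x_2,\dots,x_M$ is $-ue$. The relative
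diameter of the cluster is
\begin{equation}\label{eq:t}
t=\max_{i,j\ge2}\|x_i-x_j\|/u,\qquad u=\|x_1\|/n.
\end{equation}
Assume that $t\to0$ as $l\to\infty$. By (\ref{eq:dist}), one layer multiplies
the distances within the cluster by $1-o(1)$. On the other hand,
$\Phi(e)\perp\Phi(-e)$, so
\[
\frac{u'}{u}=\frac{\|n\Phi(e)-\Phi(-e)\|}{M}+o(1)
=\frac{\sqrt{n^2+1}}{n+1}+o(1).
\]
Hence $t'/t$ tends to a limit larger than one, e.g., to $3/\sqrt5$ for $M=3$.
Since $t>0$, this contradicts $t\to0$.
\end{example}

Our first theorem gives the true limit. In any layer, we write
\[
r_i=\|x_i\|,\qquad R=r_1,\qquad\rho=\max_{j\ge2}r_j,\qquad a=\avg_i r_i.
\]

\begin{thm}\label{thm:lead}
There are absolute constants $M_0,C_0$ and, for each $M\ge M_0$, numbers
\[
\Lambda_M=M-1+O(M^{-1}),\qquad\Gamma_M=O(M^{-3}),\qquad
\Theta_M=\frac{3\pi}{M}+O(M^{-2})
\]
with the following property. Consider $M$ distinct samples, in any dimension,
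such that in some layer
\begin{equation}\label{eq:crit}
R\ge10\rho\qquad\text{or}\qquad(R-\rho)^3\ge C_0\,aR^2.
\end{equation}
Then, for all distinct $i,j\ne1$ and as $l\to\infty$,
\begin{equation}\label{eq:limit}
\frac{\|z_1^{(l)}\|}{\|z_j^{(l)}\|}\to\Lambda_M,\qquad
\cos\angle\big(z_1^{(l)},z_j^{(l)}\big)\to\Gamma_M,\qquad
\angle\big(z_i^{(l)},z_j^{(l)}\big)\to\Theta_M.
\end{equation}
\end{thm}

We say that a sample \emph{escapes} if (\ref{eq:limit}) holds once this
sample is given the index $1$. Condition (\ref{eq:crit}) involves only norms.
A Gaussian batch typically violates it at the input, since its largest norms
are almost equal. The next theorem shows that the network itself produces the
required lead.

\begin{thm}\label{thm:random}
Let the batch consist of independent copies $X_1,\dots,X_M$ of a random
vector $X\in\R^p$. Assume one of the following.
\begin{enumerate}
\item[(a)] The law of $X$ is fixed and has a positive $C^1$ density $f$ such
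that, for some $K\ge1$,
\[
\|\nabla\log f(x)\|\le K(1+\|x\|)^K\quad\text{for all }x,\qquad
\E\exp\big(\|X\|^{1/K}\big)<\infty.
\]
\item[(b)] $X\sim N(0,I_p)$ with $M^{\zeta}\le p\le M^{2-\zeta}$ for a fixed
$\zeta>0$.
\end{enumerate}
Then, with probability tending to one as $M\to\infty$, one sample escapes. In
case (b), and in case (a) if the law is invariant under orthogonal maps, this
holds for the sample with the largest norm $\|X_i\|$.
\end{thm}

Case (a) covers all finite mixtures of non-degenerate Gaussians. It also
covers \emph{every} bounded data distribution after the addition of
arbitrarily small isotropic Gaussian noise. Case (b) covers dimensions
proportional to the batch size. Both theorems carry over to finite width, for
exponentially many layers.

\begin{cor}\label{cor:width}
Fix a batch in which a sample escapes, and let $\varepsilon>0$. There are
$L_0$ and $c>0$ such that the following holds for every sufficiently large
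width $d$. With probability at least $1-e^{-cd}$, the quantities in
(\ref{eq:limit}) are within $\varepsilon$ of $\Lambda_M,\Gamma_M,\Theta_M$ in
all layers $L_0\le l\le e^{cd}$.
\end{cor}

\section{Proof: a leading sample escapes}\label{sec:lead}

In this section, implied constants are absolute. We put $n=M-1$ and $h=1/n$,
and we take $M$ sufficiently large.

\begin{proof}[Proof of Theorem \ref{thm:lead}]
\emph{Step 1: the second condition in (\ref{eq:crit}) leads to the first.}
Count the layers from the one in which the second condition holds, and scale
so that $R=1$ there. Let $\gamma=R-\rho\in(0,1]$ be the gap in this layer,
and put
\[
\omega=\gamma/20,\qquad\varepsilon=2\gamma^3/C_0.
\]
By Lemma \ref{lem:layer}(iv), the mean norm satisfies
$a_l\le\varepsilon\le\omega/2$ in every layer $l$, provided $C_0\ge80$. By
(iii), a norm that is at most $\omega$ stays so. A norm larger than $\omega$
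decreases by at least $a_l/6\ge\omega/(6M)$. Hence, for $j\ge2$, the first
layer $\tau_j$ with $r_j\le\omega$ is finite, and $\sum_{l<\tau_j}a_l\le6$.
We claim that
\begin{equation}\label{eq:gap}
r_1-r_j\ge\gamma/2\quad\text{in all layers }l\le\tau_j.
\end{equation}
In layer $\max_j\tau_j$, this gives $R\ge\gamma/2=10\omega\ge10\rho$.

We prove (\ref{eq:gap}) by induction, so we may assume $r_1,r_j>\omega$ in
all earlier layers. Let $\theta_l=\angle(x_1^{(l)},x_j^{(l)})$, and choose
$c\in(0,1]$ with $\psi(\theta)\ge c\theta^3$ on $[0,\pi]$. The map $\Phi$
turns an angle $\theta$ into an angle $\tilde\theta\le\theta$ with
$\psi(\theta)=\cos\tilde\theta-\cos\theta\le\theta(\theta-\tilde\theta)$. So
$\tilde\theta\le\theta-c\theta^2$, which is the known contraction of angles
in plain ReLU networks, cf.\ \cite{HDR}. Subtracting $sm$ with $s\in[0,1]$
rotates each of the two vectors by at most $2\varepsilon/\omega$. Define
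$\eta>0$ by $c\eta^2=8\varepsilon/\omega$. Then $\eta=O(\gamma/\sqrt{C_0})$,
so $\eta\le1$ for large $C_0$, and
\begin{equation}\label{eq:angle}
\angle\big(\Phi(x_1)-sm,\Phi(x_j)-sm\big)
\le\theta_l-c\theta_l^2+c\eta^2/2.
\end{equation}
The right-hand side is at most $\theta_l-c\theta_l^2/2$ if $\theta_l\ge\eta$,
and at most $2\eta$ if $\theta_l\le2\eta$. With $s=1$, we obtain
$\theta_l\le\max(2\eta,2/(cl))$.

The derivative of $\|\Phi(x_1)-sm\|-\|\Phi(x_j)-sm\|$ with respect to $s$ is
bounded in absolute value by $\|m\|$ times the angle in (\ref{eq:angle}), and
also by $2\|m\|$. So $r_1-r_j$ changes by at most $2\varepsilon$ in each
layer $l\le1/(c\eta)$, and by at most $2\eta a_l$ in each later layer. Since
$\varepsilon\le c\eta^2$, the total change is at most
$2\varepsilon(1+1/(c\eta))+12\eta\le16\eta$. This is at most $\gamma/2$ for
large $C_0$, which proves (\ref{eq:gap}).

\medskip
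\emph{Step 2: the ratio $R/\rho$ grows to $M/20$.}
Suppose that $10\le R/\rho\le M/20$. Then $\rho/M\le a\le\rho+R/M\le1.05\rho$.
On $[0,\rho]$, the upper bound in Lemma \ref{lem:layer}(ii) is largest at
$r=\rho$. As $2/\pi-0.525>0.11$, we get
\[
\rho'^2\le\rho^2\Big(1-0.11\frac a\rho\Big),\qquad
R'^2\ge R^2\Big(1-\frac aR\Big)\ge R^2\Big(1-0.1\frac a\rho\Big).
\]
So $(R/\rho)^2$ grows by a factor of at least $1+0.01/M$. We therefore reach
a layer with $R/\rho\ge M/20$. There, the relative diameter (\ref{eq:t})
satisfies $t\le2\rho n/R\le40$.

\medskip
\emph{Step 3: the cluster forms.}
Fix a small absolute constant $t_0>0$, to be chosen in Step 4. We show that
$t\le2t_0$ in all sufficiently deep layers.

We have $r_j\le(1+t)u$ for $j\ge2$ and $\sum_{j\ge2}r_j\ge R$. Hence
$u\le a\le(2+t)u$, and Lemma \ref{lem:layer}(ii) gives
\begin{equation}\label{eq:u}
u'\ge(1-26h)u\qquad\text{if }t\le50.
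\end{equation}
Next, there is $\eta_0\in(0,1/2]$, depending only on $t_0$, such that for
$t\le40$ and $i,j\ge2$,
\begin{equation}\label{eq:two}
\|x_i-x_j\|\ge t_0u/2\quad\Longrightarrow\quad
\|x_i''-x_j''\|\le(1-\eta_0)\|x_i-x_j\|.
\end{equation}
To see this, scale so that $u=1$. Then $(x,y,m)=(x_i,x_j,m)$ satisfies
\begin{gather*}
\|x\|,\|y\|,\|m\|\le42,\qquad\|x-y\|\ge t_0/2,\qquad\|m\|\ge1/\sqrt\pi,\\
|\langle\Phi(w),m\rangle|\le\|w\|\|m\|/\sqrt2\quad\text{for }w\in\{x,y\}.
\end{gather*}
Under these constraints, the Gram matrices of $(x,y)$ and of
$(\Phi(x),\Phi(y),m)$ range over a compact set that does not depend on $M$.
The ratio
\[
\|\Phi(\Phi(x)-m)-\Phi(\Phi(y)-m)\|\,/\,\|x-y\|\le1
\]
is a continuous function of these matrices. Suppose that it equals one. By
(\ref{eq:dist}), we then have $x=\alpha v$ and $y=\beta v$ for a unit vector
$v$ and distinct $\alpha,\beta\ge0$. By (\ref{eq:dist}) again, the vectors
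$\alpha\Phi(v)-m$ and $\beta\Phi(v)-m$ are linearly dependent. This is
impossible, since the constraints make $\Phi(v)$ and $m$ linearly
independent. So (\ref{eq:two}) follows by compactness.

For large $M$ and $t\le40$, Inequality (\ref{eq:u}) gives $t',t''\le1.1t$. If
moreover $t\ge t_0$, then (\ref{eq:u}) and (\ref{eq:two}) give
$t''\le(1-\eta_0)(1-26h)^{-2}t\le(1-\eta_0/2)t$. Hence $t\le2t_0$ from some
layer on.

\medskip
\emph{Step 4: the size of the cluster.}
Scale the current layer so that $u=1$. In Steps 4 and 5, indices and averages
run over $2,\dots,M$. Write $x_1=ne$ and $x_j=-e+\xi_j$, so that
$\sum_j\xi_j=0$. We use the coordinates
\[
D_{ij}=\|\xi_i-\xi_j\|^2,\qquad\alpha_j=-\langle\xi_j,e\rangle.
\]
Let $q_j=\|\xi_j\|^2$, $\theta_{ij}=\angle(x_i,x_j)$ and
$\beta_j=\angle(x_j,-e)<\pi/2$. Then
\begin{equation}\label{eq:f1}
\begin{aligned}
q_j&=\avg_iD_{ij}-\tfrac12\avg_{i,i'}D_{ii'},&
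r_j^2&=1+2\alpha_j+q_j,\\
4r_ir_j\sin^2(\theta_{ij}/2)&=D_{ij}-(r_i-r_j)^2,&
r_j^2\sin^2\beta_j&=q_j-\alpha_j^2.
\end{aligned}
\end{equation}
Put $y_1=\Phi(x_1)$, $y_j=\Phi(x_j)$, $\bar y=\avg_jy_j$ and
$E_{ij}=\|y_i-y_j\|^2$. By (\ref{eq:kernel}),
\begin{equation}\label{eq:f2}
\begin{aligned}
E_{ij}&=D_{ij}-2r_ir_j\psi(\theta_{ij}),&\|y_1\|&=n,\\
\langle y_i,y_j\rangle&=(r_i^2+r_j^2-E_{ij})/2,&\qquad
\langle y_1,y_j\rangle&=nr_j\psi(\beta_j).
\end{aligned}
\end{equation}
Since $x_1'=\frac nM(y_1-\bar y)$, the next layer is given by
\begin{equation}\label{eq:f3}
u'=\frac{\|y_1-\bar y\|}{M},\qquad D_{ij}'=\frac{E_{ij}}{u'^2},\qquad
\alpha_j'=-\frac{\langle y_j-\bar y,y_1-\bar y\rangle}{Mu'^2}.
\end{equation}
For small $t$ we have $r_j=1+O(t)$, $\beta_j=O(t)$,
$\langle y_1,y_j\rangle=O(nt^3)$, $\|\bar y\|=O(1)$ and $\|y_j-\bar y\|\le t$.
Therefore
\[
-\log u'=h+O(h(t+h)),\qquad\alpha_j'=O(t^3+ht).
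\]
By (\ref{eq:dist}), we have $t'\ge t/2$. So from the next layer on,
$\alpha_j=O(t^3+ht)$ and thus $r_j=1+O(t(t+h))$.

Let $t_{ij}=\sqrt{D_{ij}}$, and let $\varepsilon$ now be an upper bound for
$t+h$ in all sufficiently deep layers. By (\ref{eq:f1}), we have
$\theta_{ij}\le(1+O(\varepsilon))t_{ij}$ for all pairs, and
$\theta_{ij}=(1+O(\varepsilon))t_{ij}$ if $t_{ij}\ge t/2$. For a large
absolute constant $C$, define
\[
F_\pm(s)=s\exp\Big((1\pm C\varepsilon)h-(1\mp C\varepsilon)\frac{s}{3\pi}\Big).
\]
Then (\ref{eq:f2}) and (\ref{eq:f3}) give $t_{ij}'\ge F_-(t_{ij})$ for all
pairs, and $t_{ij}'\le F_+(t_{ij})$ if $t_{ij}\ge t/2$. We choose $t_0$ so
small that $\varepsilon=2t_0+h$ satisfies $C\varepsilon\le1/2$ for large $M$.
Both functions $F_\pm$ are then increasing on $[0,1]$. Pairs with
$t_{ij}<t/2$ satisfy $t_{ij}'\le t/(2u')\le F_+(t)$, so $t'\le F_+(t)$.

From any point of $(0,1]$, the iterates of $F_\pm$ converge to
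$3\pi h(1\pm C\varepsilon)/(1\mp C\varepsilon)$. In particular,
$\limsup t\le9\pi h$, and we may repeat the argument with $\varepsilon=30h$.
The samples are distinct, so $t_{ij}>0$ for $i\ne j$. We conclude that in all
sufficiently deep layers
\begin{equation}\label{eq:size}
t_{ij}=3\pi h+O(h^2)\quad(i\ne j),\qquad|\alpha_j|\le C_1h^2,
\end{equation}
where $C_1\ge1$ is an absolute constant.

\medskip
\emph{Step 5: convergence.}
Put $\Delta_{ij}=D_{ij}/h^2$ and $A_j=\alpha_j/h^2$. By (\ref{eq:size}), the
batch enters the box
\[
\mathcal B=\big\{(\Delta,A):\ |\Delta_{ij}-9\pi^2|\le1\text{ for }i<j,\
|A_j|\le C_1\big\},
\]
which we equip with the maximum norm. Expand the inner products in
(\ref{eq:f3}) bilinearly. Then (\ref{eq:f1})--(\ref{eq:f3}) define a map on
all of $\mathcal B$, whether or not a point comes from a batch.

Write $O_1(h^k)$ for a function on $\mathcal B$ whose supremum norm and
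Lipschitz constant are both $O(h^k)$. Such bounds are preserved by averages,
uniformly in $M$, and they obey the product rule and the chain rule. On
$\mathcal B$, the function $q_j/h^2$ is $O_1(1)$ and takes values in
$[40,46]$. So (\ref{eq:f1}) gives
\[
r_j=1+O_1(h^2),\qquad\beta_j=O_1(h),\qquad
\theta_{ij}=h\sqrt{\Delta_{ij}}+O_1(h^3).
\]
Then (\ref{eq:f2}) gives $\langle y_i,y_j\rangle=1+O_1(h^2)$,
$\langle y_1,y_j\rangle=O_1(h^2)$ and
\[
h^{-2}E_{ij}=\Delta_{ij}-\frac{2h}{3\pi}\Delta_{ij}^{3/2}+O_1(h^3).
\]
It follows that $M^2u'^2=n^2+1+O_1(h^2)$, hence $u'^{-2}=1+2h+O_1(h^2)$, and
that $\langle y_j-\bar y,y_1-\bar y\rangle=O_1(h^2)$. Finally, (\ref{eq:f3})
gives
\[
\Delta_{ij}'=G(\Delta_{ij})+O_1(h^2),\qquad A_j'=O_1(h),\qquad
G(s)=s+2hs\Big(1-\frac{\sqrt s}{3\pi}\Big).
\]
The function $G$ fixes $9\pi^2$. For $|s-9\pi^2|\le1$, its derivative
$1+2h-h\sqrt s/\pi$ lies in $[0,1-0.9h]$. So for large $M$, the map sends
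$\mathcal B$ into itself and has Lipschitz constant at most $1-h/2$.

Hence the coordinates converge to the unique fixed point, which depends only
on $M$. By uniqueness, it is invariant under permutations of $2,\dots,M$. It
satisfies $\Delta_{ij}=9\pi^2+O(h)$ and $A_j=O(h)$. At this point, the three
quantities in (\ref{eq:limit}) equal
\[
\frac{n}{r_j}=n+O(h),\qquad\psi(\beta_j)=O(h^3),\qquad
2\arcsin\frac{\sqrt{E_{ij}}}{2r_j}=3\pi h+O(h^2).
\]
These are the numbers $\Lambda_M$, $\Gamma_M$ and $\Theta_M$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:width}]
Scale each centered batch so that its Gram matrix $\Sigma$ has trace one.
Given layer $l$, the inner product $\langle z_i^{(l+1)},z_j^{(l+1)}\rangle$ is
an average of $d$ independent copies of $2\max(w_i,0)\max(w_j,0)$, where
$w\sim N(0,\Sigma)$. These variables have mean
$\langle\Phi(x_i),\Phi(x_j)\rangle$ and uniformly bounded sub-exponential
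norm. By Bernstein's inequality, see \cite[Section 2.8]{Ver}, the average
deviates from its mean by more than $\eta$ with probability at most
$2e^{-3cd}$, for some $c=c(\eta)>0$. So for large $d$, with probability at
least $1-e^{-cd}$, no such deviation occurs in the first $e^{cd}$ layers.

By (\ref{eq:dist}), a layer of infinite width reduces the trace by a factor
of at most two. It therefore induces a continuous map on normalized Gram
matrices. On the above event, the finite network follows this map with an
error of at most $C_M\eta$ per layer, where $C_M$ depends only on $M$.

Choose $L_0$ so that, at infinite width, layer $L_0-1$ is close to the fixed
point, which is an interior point of $\mathcal B$. For small $\eta$, the same
holds at width $d$ by continuity. Near the fixed point, $(\Delta,A)$ is a
smooth function of $\Sigma$. After enlarging $C_M$, its distance $s$ from the
fixed point therefore satisfies $s'\le(1-h/2)s+C_M\eta$. Hence $s$ stays as
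small as we wish if $L_0$ is large and $\eta$ is small. The claim follows by
continuity of the quantities in (\ref{eq:limit}).
\end{proof}

\section{Proof: a random batch develops a leading sample}\label{sec:random}

The samples are almost surely distinct, so it suffices to verify
(\ref{eq:crit}). We put $\lambda=\log M$. The abbreviation w.h.p.\ means with
probability tending to one as $M\to\infty$.

\begin{proof}[Proof of Theorem \ref{thm:random}(a)]
Constants may depend on the law of $X$. After a translation and an increase of
$K$, we may assume $\E X=0$. As in the theory of propagation of chaos, see
\cite{Szn}, we compare the batch with independent samples that are recentered
by the population mean. Define
\[
F_0(x)=x,\qquad m_l=\E\Phi(F_l(X)),\qquad F_{l+1}(x)=\Phi(F_l(x))-m_l,
\]
and put $\bar a_l=\E\|F_l(X)\|$ and $s_l=\E\|F_l(X)\|^2$.

\medskip
\emph{Step 1: the mean norm decays.}
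Each $F_l$ is $1$-Lipschitz and $\E F_l(X)=0$. Hence
$\|F_l(X)\|\le Y:=\|X\|+\E\|X\|$. Let $T\ge2$. The tail condition gives a
number $1\le B=O((\log T)^K)$ with $\E[Y^2;Y>B]\le1/T$. Together with Lemma
\ref{lem:layer}(i), this yields
\[
s_l\le B\bar a_l+1/T,\qquad s_{l+1}=s_l-\|m_l\|^2\le s_l-\bar a_l^2/\pi.
\]
As long as $s_l\ge2/T$, it follows that $s_{l+1}\le s_l-s_l^2/(4\pi B^2)$.
Thus $s_{\lfloor T/2\rfloor}=O(B^2/T)$. By Lemma \ref{lem:layer}(iv),
\[
\frac T2\Big(\frac{\bar a_T}{2}\Big)^2
\le\sum_{l=\lfloor T/2\rfloor}^{T}\bar a_l^2\le\pi s_{\lfloor T/2\rfloor}.
\]
So for all $T\ge2$,
\[
\bar a_T=O\big((\log T)^K/T\big),\qquad
S_T:=\sum_{l<T}\|m_l\|=O\big((\log T)^{K+1}\big).
\]
We now choose
\[
r_-=\lambda^{1/(K+2)},\quad r_+=(2\lambda)^K,\quad\gamma=\lambda^{-K^2-1},
\quad T=\lceil\lambda^{3K^2+2K+4}\rceil.
\]
Then
\begin{equation}\label{eq:par}
S_T=o(r_-),\qquad\gamma r_+^K=o(1),\qquad\bar a_Tr_+^2=o(\gamma^3).
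\end{equation}
The tail condition gives $\P(\|X\|>r_+)=O(M^{-2})$. The gradient condition
gives $f(x)\ge f(0)\exp(-K(1+\|x\|)^{K+1})$, and so
$\P(\|X\|>2r_-)\ge M^{-o(1)}$. Hence, w.h.p.,
\begin{equation}\label{eq:range}
2r_-\le\max_i\|X_i\|\le r_+.
\end{equation}

\emph{Step 2: long samples keep their order along rays.}
Let $N(x)=\|F_T(x)\|$. Since $\Phi$ preserves norms, we have
$|N(x)-\|x\||\le S_T$. For every unit vector $v$ and all $r>\tilde r\ge r_-$,
we claim that
\begin{equation}\label{eq:ray}
N(rv)-N(\tilde rv)\ge(r-\tilde r)/2.
\end{equation}
Indeed, let $l<T$ and $s\in[0,1]$. The vectors $\Phi(F_l(rv))-sm_l$ and
$\Phi(F_l(\tilde rv))-sm_l$ have norm at least $r_-/2$ and distance at most
$r-\tilde r$. So the corresponding unit vectors have distance at most
$4(r-\tilde r)/r_-$. Differentiating with respect to $s$, we see that layer
$l$ changes the difference of the norms by at most
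$4\|m_l\|(r-\tilde r)/r_-$. Summing over $l$ and using (\ref{eq:par}) proves
(\ref{eq:ray}).

\medskip
\emph{Step 3: there is a gap at the top.}
Consider the events
\begin{align*}
U_i&=\{r_-\le\|X_i\|\le r_+\text{ and }N(X_i)\ge N(X_j)\text{ for all }j\},\\
V_i&=\{N(X_i)\ge N(X_j)+2\gamma\text{ for all }j\ne i\}.
\end{align*}
Under (\ref{eq:range}), a sample that maximizes $N$ has norm at least
$2r_--2S_T\ge r_-$. Hence $\sum_i\P(U_i)\ge1-o(1)$.

The map $x\mapsto x+4\gamma x/\|x\|$ is injective and has Jacobian
determinant at least one. By (\ref{eq:par}), it changes $f$ by a factor
$1+o(1)$, uniformly on $0<\|x\|\le r_+$. By (\ref{eq:ray}), applying it to
$X_i$ maps $U_i$ into $V_i$. Therefore $\P(V_i)\ge(1-o(1))\P(U_i)$. The events
$V_i$ are disjoint, so w.h.p.\ one of them occurs.

\medskip
\emph{Step 4: comparison with the batch.}
Let $e_i^{(l)}=x_i^{(l)}-F_l(X_i)$, $\nu_l=\avg_iF_l(X_i)$ and
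$Q=\sum_{l\le T}\|\nu_l\|$. By independence, $\E Q\le(T+1)\sqrt{s_0/M}$. We
have $e_i^{(0)}=-\nu_0$ and
\[
e_i^{(l+1)}=w_i-\avg_jw_j-\nu_{l+1},\qquad
w_i=\Phi(x_i^{(l)})-\Phi(F_l(X_i)),
\]
where $\|w_i\|\le\|e_i^{(l)}\|$. Centering does not increase a root mean
square. So the root mean square of the $\|e_i^{(l)}\|$ is at most $Q$ for all
$l\le T$. This gives $\|\avg_jw_j\|\le Q$, and then
$\max_i\|e_i^{(T)}\|\le(T+1)Q$.

The numbers $T$, $r_+$ and $1/\gamma$ are bounded by powers of $\log M$. By
Markov's inequality, w.h.p.\ $\max_i\|e_i^{(T)}\|\le\gamma/2$. The mean norm
$a$ of the batch in layer $T$ satisfies $\E a\le\bar a_T+\E Q$. So by
(\ref{eq:par}), w.h.p.\ $4C_0ar_+^2\le\gamma^3$. Give the index $1$ to the
sample found in Step 3. In layer $T$ we then have $R-\rho\ge\gamma$ and
$R\le2r_+$, so the second condition in (\ref{eq:crit}) holds.

Suppose that the law of $X$ is invariant under orthogonal maps. By induction
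on $l$, so is the function $(x,y)\mapsto\langle F_l(x),F_l(y)\rangle$. Then
$N(x)$ depends only on $\|x\|$. By (\ref{eq:range}) and (\ref{eq:ray}), it is
maximized by the longest sample.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}(b)]
Give the index $1$ to the longest input, and scale every layer so that $a=1$.
Put $\delta_i=r_i-1$, so that $\avg_i\delta_i=0$, and
\[
\delta=\delta_1,\quad\sigma=\max_{j\ge2}|\delta_j|,\quad
v=\avg_i\delta_i^2,\quad\chi=\max_{i\ne j}|\cos\angle(x_i,x_j)|.
\]
Let $\delta_0=\sqrt{\lambda/p}$. Both $\delta_0$ and $1/(M\delta_0)$ tend to
zero faster than any power of $1/\lambda$.

\medskip
\emph{Step 1: the input.}
Let $Z_i=(\|X_i\|^2-p)/\sqrt{2p}$. By Cram\'er's theorem, see
\cite[Chapter VIII]{Pet}, a standardized $\chi^2_p$ variable $Z$ satisfies
$\P(\pm Z>s)=(1+o(1))\P(N(0,1)>s)$, uniformly for
$0\le s\le2\sqrt\lambda=o(p^{1/6})$. So the extreme values of the $Z_i$ have
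the same Poisson limit as those of $M$ standard normal variables. In
particular, w.h.p.\ the largest and the smallest value are
$\pm(1+o(1))\sqrt{2\lambda}$, and the two largest values differ by at least
$1/\lambda$.

Let $\bar X=\avg_iX_i$. By Gaussian tail bounds and a union bound, w.h.p.\
$\|\bar X\|^2=O(p/M)$ and, for all $i\ne j$,
\[
\langle X_i,X_j\rangle=O(\sqrt{p\lambda}),\qquad
\langle X_i,\bar X\rangle=\|X_i\|^2/M+O(\sqrt{p\lambda/M}).
\]
Also, w.h.p.\ $|\avg_iZ_i|\le M^{-1/4}$ and $\avg_iZ_i^2\le2$. It follows that
$\delta_i=(Z_i+o(\lambda^{-2}))/\sqrt{2p}$, uniformly in $i$. So at the input,
$\delta=(1+o(1))\delta_0$ and
\begin{equation}\label{eq:init}
-\tfrac32\delta\le\delta_j\le(1-2\lambda^{-2})\delta\quad(j\ge2),\qquad
v=O(\delta^2/\lambda),\qquad\chi=O(\delta).
\end{equation}
The rest of the proof is deterministic.

\medskip
\emph{Step 2: one layer.}
Assume that $0<\delta\le10$, $\sigma\le2\delta$ and $\sigma,\chi=o(1)$. Let
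$b=1-1/\pi$ and $\omega=(1/2-1/\pi)/M$. Since
$k(\theta)=1/\pi+O(\cos^2\theta)$ and $k(0)=1/2$, Equation (\ref{eq:even})
gives
\[
\langle\Phi(x_i),m\rangle=\frac{r_i}{\pi}+\omega r_i^2+O(\chi^2),\qquad
\|m\|^2=\frac1\pi+\omega(1+v)+O(\chi^2).
\]
Put $\kappa=1/(2\pi-2)$ and
$\varphi(s)=\sqrt{(1+s)^2+2\kappa s^2}=1+s+\kappa s^2+O(|s|^3)$. Then, for
$i\ne j$,
\begin{align*}
\|\Phi(x_i)-m\|^2&=(b-\omega)\varphi(\delta_i)^2+O(\delta/M+\chi^2),\\
\langle\Phi(x_i)-m,\Phi(x_j)-m\rangle
&=\tfrac12\langle x_i,x_j\rangle+\delta_i\delta_j/\pi+O(1/M+\chi^2).
\end{align*}
We have $\varphi(\delta_i)\ge r_i$ and $1/(2b)<0.74$. After rescaling, we
therefore obtain
\begin{equation}\label{eq:near}
\delta_i'=\frac{\varphi(\delta_i)}{\avg_j\varphi(\delta_j)}-1
+O\Big(\frac{\delta}{M}+\chi^2\Big),\qquad
\chi'\le0.8\chi+O\Big(\delta\sigma+\frac1M\Big).
\end{equation}
During the first $\lceil\lambda\rceil$ layers, induction shows that
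$\chi=O(\delta_0)$ and that each $\delta_i$ changes by $O(\delta_0^2)$ per
layer. The total change is $o(\delta_0\lambda^{-3})$. At the end,
$\chi=O(0.8^\lambda\delta_0+\delta_0^2+1/M)$. With $y_i=\delta_i/\delta$ and
$w=\avg_iy_i^2$, we then have, by (\ref{eq:init}),
\begin{equation}\label{eq:hyp}
-2\le y_j\le1-\lambda^{-2}\quad(j\ge2),\qquad w=O(1/\lambda),\qquad
\chi\le\delta\lambda^{-2}.
\end{equation}

\emph{Step 3: the longest sample separates from the others.}
We continue until the sum of $\kappa\delta$ over the subsequent layers exceeds
$10\log\lambda$. We show by induction that, during this time, (\ref{eq:hyp})
persists, $\delta$ increases and $\delta=O(\delta_0\lambda^{20})$. Under these
bounds, (\ref{eq:near}) reads
$\delta_i'=\delta_i+\kappa(\delta_i^2-v)+O(\delta^2\lambda^{-3})$. Hence
$1\le\delta'/\delta\le1+2\kappa\delta$, which gives the claims on $\delta$.
The bound on $\chi$ persists by (\ref{eq:near}). Moreover,
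\begin{equation}\label{eq:y}
y_i'=y_i-\kappa\delta\big[(1-y_i)(y_i+w)+O(\lambda^{-3})\big].
\end{equation}
Since $\avg_iy_i=0$ and $y_i\le1$, we have
$\avg_i y_i(1-y_i)(y_i+w)\ge-w^2$. So
$w'\le w+2\kappa\delta(w^2+O(\lambda^{-3}))$, and $w$ increases by
$O(\lambda^{-2}\log\lambda)=o(1/\lambda)$ in total.

Now let $j\ge2$. If $y_j\ge\lambda^{-1/2}$, then (\ref{eq:y}) gives
$y_j'\le y_j-\kappa\delta y_j(1-y_j)/2$. So $\log(y_j/(1-y_j))$, which starts
below $2\log\lambda$, decreases by at least $\kappa\delta/3$. If
$y_j\le-\lambda^{-1/2}$, then $|y_j'|\le(1-\kappa\delta/2)|y_j|$. In every
case, one layer moves $y_j$ by $O(\delta)=o(\lambda^{-1/2})$. This completes
the induction. It also shows that each $|y_j|$ falls below $\lambda^{-1/2}$
during this time and then stays below $2\lambda^{-1/2}$. So if $\delta_*$ is
the final value of $\delta$, we end with
$\sigma,\chi\le\sigma_*:=2\lambda^{-1/2}\delta_*$.

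\medskip
\emph{Step 4: the lead grows to a factor ten.}
We show by induction that $\sigma\le2\sigma_*$ and that $\delta$ increases, up
to the first layer with $\delta>10$. As long as this holds, (\ref{eq:near})
keeps $\chi=O(\sigma_*)$, and
$\avg_j\varphi(\delta_j)=1+O(\sigma_*^2+\delta/M)$. There is $c>0$ with
$\varphi(s)\ge1+s+2cs^2$ on $[0,10]$. Since $\sigma_*^2+\delta/M=o(\delta^2)$,
we get
\[
\delta'\ge\delta+c\delta^2,\qquad\sigma'\le\sigma+O(\sigma_*^2+\delta/M).
\]
By the first inequality, $\delta$ exceeds $10$ after $O(1/\delta_*)$ layers,
and the sum of $\delta$ over these layers is
$O(\log(1/\delta_*))=O(\lambda)$. By the second inequality, $\sigma$ increases
by $O(\sigma_*^2/\delta_*+\lambda/M)=o(\sigma_*)$ in total, which completes
the induction. In the last layer, $R/\rho\ge11/(1+2\sigma_*)\ge10$. So the
first condition in (\ref{eq:crit}) holds.
\end{proof}

\begin{rem}
The constant $3\pi$ comes from a balance of two effects. Recentering enlarges
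the cluster, relative to the odd point, at the rate $1/M$ per layer, see
Example \ref{exa}. The ReLU shrinks an angle $\theta$ at the rate
$\theta/(3\pi)$. Our theorems concern large batches, and we have not computed
$M_0$. Like the question in \cite{NBGK}, they concern recentering without
rescaling. We make no claim about full BN, or about depths beyond those in
Corollary \ref{cor:width}.
\end{rem}

\end{document}
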